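\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\cost}{\operatorname{cost}}

\title{Worst-case and smoothed complexity of regularization paths\\ for relaxed and quadratically regularized optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal transport (OT) is often modified by a quadratic penalty on one marginal, on both marginals, or on the plan itself. In all three cases the optimal plan is a piecewise linear function of the penalty parameter, and path-following algorithms compute it one piece at a time. Whether the number of pieces is polynomial has been unknown. We show that it is not. Two sets of $n$ points with uniform weights and squared Euclidean cost can produce $2^{\Omega(n)}$ pieces. This happens in the plane for semi-relaxed OT, in dimension three for unbalanced OT, and in a fixed dimension for quadratically regularized OT. A single pair of points can be matched and unmatched exponentially many times. For the first two problems we give a matching $2^{O(n)}$ upper bound. We then prove that such instances are fragile. If the costs are independent with densities at most $\phi$ on $[0,1]$, the expected number of pieces is $O(\phi n^2\log n)$ for the first two problems and $O(\phi n^{7/2})$ for the third.
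\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other, and it is a standard tool in machine learning \cite{PC19}. For finite distributions it is a linear program over the matrices with two prescribed marginals. Applications often modify this program. A strictly convex term makes it easier to solve and to differentiate \cite{Cut13}. Softening the marginals helps when some mass should not be moved at all, as in color transfer \cite{RFP14}.

Quadratic penalties serve both purposes and allow sparse plans. Blondel, Seguy and Rolet \cite{BSR18} study three versions. \emph{Semi-relaxed} OT penalizes the error in one marginal and enforces the other. \emph{Fully relaxed}, or unbalanced, OT penalizes both errors. \emph{Quadratically regularized} OT enforces both marginals and penalizes the norm of the plan. Each version has a parameter that must be tuned, and the optimal plan is piecewise linear in that parameter.

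This suggests computing the entire \emph{regularization path}, as one does for the Lasso. Chapel et al.\ \cite{CFW21} give such algorithms for the two relaxed problems and observe polynomial running times in experiments. Each piece takes polynomial time, so the question is how many pieces there can be. The general bound for the Lasso is exponential in the number of entries of the plan. Exponential examples are known for the Lasso \cite{MY12} and for support vector machines \cite{GJM12}, but they choose the design matrix adversarially, whereas in OT that matrix is fixed. For quadratically regularized OT, experiments suggested that the support shrinks monotonically along the path, which would give at most $n^2$ pieces for $n$ points. Gonz\'alez-Sanz, Nutz and Riveros Valdevenito \cite{GNR24} showed that monotonicity fails from five points on. To our knowledge, neither a polynomial upper bound nor a superpolynomial lower bound was known for any of the three paths.

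This paper answers the question for all three, both in the worst case and under random perturbation.
\begin{itemize}
\item The semi-relaxed path can have $2^{\Omega(n)}$ pieces for two uniformly weighted sets of $n$ points in the plane with squared Euclidean cost. The same holds for the fully relaxed path in $\R^3$. Thus no algorithm that lists the pieces runs in polynomial time.
\item The two relaxed paths never have more than $2^{O(n)}$ pieces, although the plan has $n^2$ entries. The lower bounds are therefore tight up to the constant in the exponent.
\item The quadratically regularized path can also have $2^{\Omega(n)}$ pieces, and one pair can enter and leave its support $2^{\Omega(n)}$ times.
\item All three paths have polynomial smoothed complexity. For the relaxed problems with uniform weights, the bound is nearly linear in the size of the cost matrix.
\end{itemize}

Section 2 defines the problems and reviews related work. Section 3 treats the two relaxed problems, and Section 4 treats the quadratically regularized one. Section 5 concludes. Complete proofs are in the supplementary sections.

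\section{Preliminaries and related work}

We write $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. The all-ones vector is $\one$. Inner products and norms are Euclidean for vectors and Frobenius for matrices. A set of index pairs in $[m]\times[n]$, such as the support of a matrix, is regarded as a bipartite graph on all $m$ rows and all $n$ columns.

\subsection{Optimal transport with a quadratic penalty}

Let $C\in\R^{m\times n}$ be a cost matrix, and let $a\in\R^m$ and $b\in\R^n$ be positive vectors with equal sums. For $\lambda>0$, the three problems are
\begin{align}
&\min_{T\ge0,\ T^\top\one=b}\ \langle T,C\rangle+\frac1{2\lambda}\|T\one-a\|^2, \tag{SR}\\
&\min_{T\ge0}\ \langle T,C\rangle+\frac1{2\lambda}\|T\one-a\|^2+\frac1{2\lambda}\|T^\top\one-b\|^2, \tag{FR}\\
&\min_{T\ge0,\ T\one=a,\ T^\top\one=b}\ \langle T,C\rangle+\frac1{2\lambda}\|T\|^2. \tag{QR}
\end{align}
We call (SR) and (FR) the \emph{relaxed} problems, and set $\kappa=0$ for (SR) and $\kappa=1$ for (FR). By the Karush--Kuhn--Tucker conditions, $T\ge0$ is optimal for a relaxed problem if and only if there are \emph{potentials} $u\in\R^m$ and $v\in\R^n$ with
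\begin{equation}\label{eq:kkt}
T\one=a-\lambda u,\qquad T^\top\one=b-\kappa\lambda v,\qquad u_i+v_j\le C_{ij}\ \text{ with equality if }T_{ij}>0.
\end{equation}
These potentials are unique. Indeed, strict convexity determines the penalized marginals, and in (SR) the remaining multipliers are the column minima $v_j=\min_i(C_{ij}-u_i)$, as in the Lagrangian dual derived in \cite{FK21}. The \emph{tight graph} $G(\lambda)$ consists of the pairs with $u_i+v_j=C_{ij}$.

Problem (QR) has a unique optimal plan. A feasible $T$ is optimal if and only if there are potentials, not necessarily unique, with
\begin{equation}\label{eq:kktq}
T_{ij}=\lambda(u_i+v_j-C_{ij})_+ .
\end{equation}

\subsection{Regularization path}

\begin{Def}[Path complexity]
A \emph{piece} is an interval of parameters on which some affine map $\lambda\mapsto T(\lambda)$ is optimal. The \emph{path complexity} $K$ is the least number of pieces that cover $(0,\infty)$.
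\end{Def}

A lower bound on $K$ thus holds however ties between optimal plans are broken. Multiplying $C$, or both $a$ and $b$, by a positive number only rescales the path. For $m=n$ we may therefore represent uniform weights by $a=b=\one$. Adding a constant to a column of $C$ does not affect (SR). Adding a constant to a row or a column does not affect (QR).

Problem (FR) is a weighted nonnegative Lasso whose design is the incidence matrix of the complete bipartite graph \cite{CFW21}. For $m=n$ the nonzero singular values of this matrix are $\sqrt n$ and $\sqrt{2n}$. For (QR), the parameter at which the path becomes constant is determined in \cite{GN24}.

\subsection{Parametric flows and smoothed analysis}

Zadeh \cite{Zad73} showed that a minimum-cost flow can change exponentially often as its value grows. We use a network of this kind due to Disser and Skutella \cite{DS18}. Klimm and Warode \cite{KW22} give exponential examples for flows with piecewise quadratic costs. In these problems the capacities or the quadratic coefficients can be chosen arc by arc. Our instances have equal weights and equal quadratic coefficients, and only the positions of the points are free.

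Smoothed analysis \cite{ST04} measures complexity after a random perturbation of the input. We use the model of Beier and V\"ocking \cite{BV06}, which Brunsch et al.\ \cite{BCM15} applied to minimum-cost flows. A cost matrix is \emph{$\phi$-smooth} if its entries are independent, lie in $[0,1]$, and have densities bounded by $\phi$. For example, an adversary may confine each entry to an interval of length $1/\phi$. Li and Singer \cite{LS18} prove a polynomial smoothed bound for the Lasso path. They perturb the design matrix, so their result does not cover OT.

\section{Regularization path of relaxed optimal transport}

\subsection{Instance description}\label{sec:instance}

\noindent{\bf The network.} Fix $k\ge2$. The nodes are $s_0,t_0,\dots,s_k,t_k$. A base arc $s_0\to t_0$ has capacity $1$ and cost $0$. Each level $l\in[k]$ has four arcs of capacity $2^{l-1}$:
\[
\text{straight arcs } s_l\to s_{l-1},\ t_{l-1}\to t_l \text{ of cost }0,\qquad
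\text{crossed arcs } s_l\to t_{l-1},\ s_{l-1}\to t_l \text{ of cost }3^l .
\]
Up to the choice of costs, this is the counting network of \cite{DS18}. As the flow from $s_l$ to $t_l$ rises from $0$ to $2^l$, the flow through the lower levels rises to $2^{l-1}$ and falls back to $0$. Each level thus doubles the number of changes. We denote the tail and head of an arc $w$ by $w^-$ and $w^+$.

\medskip
\noindent{\bf Rows and columns.} There is one row for each node and one for each arc. Every column has an \emph{owner} among the rows. The row of an arc $w$ owns one column, also called $w$. The row of a node $z$ owns $\nu(z)$ columns, where $\nu(s_k)=0$, $\nu(t_k)=2$, and $\nu(z)=1$ otherwise. This gives $n=6k+3$ rows and equally many columns.

Let $H$ be the bipartite graph that joins every column to its owner, and also joins each arc column $w$ to the rows $w^-$ and $w^+$. For $(i,j)\in H$, put $E_{ij}=\cost(w)$ if $(i,j)=(w^-,w)$, and $E_{ij}=0$ otherwise.

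\medskip
\noindent{\bf How capacities arise.} All weights equal one, so they cannot encode the capacities. We obtain the capacities from the relaxation instead. By \eqref{eq:kkt}, row $i$ sends mass $1-\lambda u_i$. The row of an arc is given a small positive potential, so it leaves a small part of its column unfilled. The two endpoints of the arc share that part, which acts as the capacity. These amounts are all proportional to $\lambda$, whereas $s_k$ has a surplus of $1-\lambda$. Varying $\lambda$ therefore varies the flow value relative to the capacities.

\subsection{Theoretical results}

\subsubsection{Worst-case analysis}

\begin{Thm}\label{thm:lower}
Let $k\ge2$ and $n=6k+3$. There are points $x_1,\dots,x_n,y_1,\dots,y_n\in\R^2$ such that {\rm(SR)} with uniform weights and $C_{ij}=\|x_i-y_j\|^2$ has $K\ge2^k$. The same holds for {\rm(FR)} with points in $\R^3$. In both cases, one fixed pair enters and leaves the support of the optimal plan at least $2^{k-2}$ times.
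\end{Thm}

The proof first exhibits $2^k$ solutions of \eqref{eq:kkt} whose supports are different spanning trees of $H$. It then realizes $H$ in the plane. The nodes lie on the two coordinate axes at geometrically growing distances, and each arc column is the center of an empty circle through its three neighbors. Small movements of the centers produce the required costs. For (FR), a third coordinate supplies additional row offsets.

The next result shows that the exponent has the right order.

\begin{Thm}\label{thm:upper}
Every instance of {\rm(SR)} or {\rm(FR)} has $K\le8^{m+n}$.
\end{Thm}

The reason is that a tight graph is determined by the degrees of one of its spanning forests. This idea goes back to Balinski's signatures \cite{Bal84}.

\subsubsection{Smoothed analysis}

\begin{Thm}\label{thm:smooth}
Consider {\rm(SR)} or {\rm(FR)} with fixed positive probability vectors $a,b$ and a $\phi$-smooth cost matrix. If all weights are multiples of $1/D$, then
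\[
\mathbb E[K]\le 1+4\phi\, mn\,\bigl(1+\log_2(D(m+n))\bigr).
\]
In particular, $\mathbb E[K]=O(\phi\, mn\log(m+n))$ for uniform weights. For arbitrary weights,
$\mathbb E[K]=O\bigl(\phi\, mn(m+n)\log^2(m+n)\bigr)$.
\end{Thm}

As in the isolation lemma \cite{MVV87}, whether a pair $e$ is used depends on how $C_e$ compares with a threshold determined by the other costs. Here the threshold is a function $\theta_e(\lambda)$. The expected number of times it meets $C_e$ is at most $\phi$ times its total variation. Although $\theta_e$ may have very many pieces, we show that its total variation is only logarithmic for uniform weights.

\section{Quadratically regularized variant}

\subsection{Instance description}\label{sec:instanceq}

The marginals in (QR) are exact, so the preceding source of capacities is not available. We use a different instance, in which rows and columns share one index set.

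There are \emph{core} indices $h_0,\dots,h_k,g_1,\dots,g_k$. Every core index except $h_k$ has three \emph{pendant} indices of its own, so $n=8k+1$. For large numbers $L_1,\dots,L_k,B$, we prescribe the following costs and their transposes:
\begin{equation}\label{eq:qcost}
\begin{gathered}
C_{h_lh_{l-1}}=-3L_l,\qquad C_{g_lh_{l-1}}=-L_l,\qquad C_{h_lg_l}=-9L_l\qquad(l\in[k]),\\
C_{h_kh_k}=-B,\qquad C_{zw}=C_{ww}=0\quad\text{for each pendant $w$ of $z$}.
\end{gathered}
\end{equation}
All other costs are large. Three pendants exactly cancel the direct effect of $\lambda$ on the equation of their core index. The parameter then acts on the core only through $h_k$. Each triangle $h_l,g_l,h_{l-1}$ passes its effect down with either sign, depending on which edge to $h_{l-1}$ is in use. The pendant pattern is closely related to the counterexample in \cite{GNR24}.

\subsection{Worst-case and smoothed analysis}

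\begin{Thm}\label{thm:qlower}
Let $k\ge2$ and $n=8k+1$. There are two sets of $n$ points in $\R^{14}$ such that {\rm(QR)} with uniform weights and squared Euclidean cost has $K\ge2^k$. One fixed pair enters and leaves the support at least $2^{k-2}$ times.
\end{Thm}

\begin{Thm}\label{thm:qsmooth}
For {\rm(QR)} with $m=n$, uniform weights and a $\phi$-smooth cost matrix, $\mathbb E[K]\le2+8\phi n^{7/2}$.
\end{Thm}

Theorem \ref{thm:qlower} is proved by extending every solution on the lower levels in two ways. Theorem \ref{thm:qsmooth} uses the threshold argument again, with a bound on the slope of $\theta_e$ that comes from shortest paths.

\section{Conclusion}

The regularization paths of semi-relaxed, unbalanced and quadratically regularized OT can be exponentially long, even for uniformly weighted points in a fixed dimension. Independent perturbations of the costs make all three polynomial in expectation. We have not determined the least dimension that allows exponential paths, and in particular the case of the line remains open. We also do not claim that the smoothed bounds are tight, and they do not cover perturbations of the points themselves.

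\clearpage
\appendix
\noindent{\bf\LARGE Supplementary}
\medskip

\noindent The proofs are arranged as follows.
\begin{itemize}
\item Section A gives two lemmas for counting pieces.
\item Sections B, C and D prove the results on the relaxed problems.
\item Sections E and F prove the results on the quadratically regularized problem.
\end{itemize}

\section{Basic properties of the path}

\begin{Lem}\label{lem:piece}
{\rm(i)} If optimal plans at $\lambda_1<\lambda_2$ have the same support, their affine interpolation is optimal on $[\lambda_1,\lambda_2]$. For a relaxed problem, the same conclusion holds if $G(\lambda_1)=G(\lambda_2)$, and then $G$ is constant on $[\lambda_1,\lambda_2]$.

{\rm(ii)} Suppose that all optimal plans on an interval have the same support, or that the tight graph is constant on it. Then its closure in $(0,\infty)$ is a piece.
\end{Lem}

\begin{proof}
Once the support or the tight graph is prescribed, \eqref{eq:kkt} and \eqref{eq:kktq} become linear equations and linear inequalities, some strict, in $(T,\lambda u,\lambda v,\lambda)$. Their solution set is convex, which proves (i).

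For (ii), a single point is trivial. Otherwise, exhaust the interval by compact intervals that contain two fixed parameters. Part (i) gives an optimal affine map on each of them. Its values at the two fixed parameters lie in compact sets of optimal plans, so a subsequence of these maps converges. The limit is optimal on the closure, because the objective is continuous in $(T,\lambda)$ and the feasible set is closed and independent of $\lambda$.
\end{proof}

Call $\lambda$ \emph{regular} if the optimal plan is unique, its support is connected, and it has potentials with $u_i+v_j<C_{ij}$ outside the support.

\begin{Lem}\label{lem:regular}
Two regular parameters with different supports do not lie in a common piece.
\end{Lem}

\begin{proof}
Let the parameters be $\lambda_1,\lambda_2$, with supports $S_1,S_2$. By symmetry, assume that $(i,j)\in S_2\setminus S_1$. If an affine map $T(\lambda)$ is optimal between them, it is positive on $S_1\cup S_2$ at every intermediate parameter.

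On each pair of $S_1$, the sum of the two potentials is then the corresponding entry of $C$, or of $C+T(\lambda)/\lambda$ for (QR). Since $S_1$ is connected, $u_i+v_j$ is an alternating sum of such entries along a path. As $\lambda\to\lambda_1$, it converges to its value at $\lambda_1$, which is less than $C_{ij}$. This contradicts $T_{ij}(\lambda)>0$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We use the notation of Section \ref{sec:instance}, with $a=b=\one$. Let $\mathcal Q=\{\frac12,\frac32,\dots,2^k-\frac12\}$. An arc is \emph{free} if its flow lies strictly between zero and its capacity.

\begin{Lem}\label{lem:flow}
For each $q\in\mathcal Q$ there are a feasible flow $f$ of value $q$ from $s_k$ to $t_k$, with entries in $\frac12\mathbb Z$, and node prices $\pi$ with these properties.
\begin{itemize}
\item[\rm(a)] The reduced cost $\cost(w)+\pi(w^-)-\pi(w^+)$ is positive on empty arcs, zero on free arcs, and negative on saturated arcs.
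\item[\rm(b)] The free arcs form an undirected path through all nodes. Different values of $q$ give different paths.
\item[\rm(c)] The crossed arcs of level $1$ carry flow exactly when $q\bmod4\in\{\frac32,\frac52\}$.
\end{itemize}
\end{Lem}

\begin{proof}
Set $q_k=q$ and $q_{l-1}=\min\{q_l,2^l-q_l\}$. Then $q_l=\operatorname{dist}(q,2^{l+1}\mathbb Z)$ is a non-integer in $(0,2^l)$. The base arc carries $q_0=\frac12$. Put $p_0=0$, and define the remaining flows and the numbers $p_l$ as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
case & each straight arc & each crossed arc & $p_l$\\
\midrule
$q_l<2^{l-1}$ & $q_l$ & $0$ & $p_{l-1}$\\
$q_l>2^{l-1}$ & $2^{l-1}$ & $q_l-2^{l-1}$ & $3^l-p_{l-1}$\\
\bottomrule
\end{tabular}
\end{center}
In both cases the straight and crossed values have sum $q_l$ and difference $q_{l-1}$. This gives flow conservation.

Let $\pi(s_l)=-p_l$ and $\pi(t_l)=p_l$. By induction $0\le p_l\le3^l$, so $3^l-2p_{l-1}>0$. At level $l$, the reduced cost is $p_{l-1}-p_l$ on straight arcs and $3^l-p_l-p_{l-1}$ on crossed arcs. These equal $0$ and $3^l-2p_{l-1}$ in the first case, and $2p_{l-1}-3^l$ and $0$ in the second. The base arc has reduced cost zero. This proves (a).

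The two free arcs of level $l$ match $\{s_l,t_l\}$ with $\{s_{l-1},t_{l-1}\}$, and the base arc is free. Hence the free arcs form a path through all nodes. The path determines the case at each level, and these cases recover $q$ from $q_0=\frac12$. This proves (b). Part (c) follows from $q_1=\operatorname{dist}(q,4\mathbb Z)$.
\end{proof}

Put $\delta=2^{-k-2}$. For the row of an arc $w$ and the row of a node $z$, define
\[
d_w=\delta\capa(w),\qquad d_z=1-\nu(z)-\delta\sum_{w:\,w^+=z}\capa(w).
\]
The total capacity entering any node is at most $2^k$. Thus $d_{t_k}\ge-\frac54$, every other row has $d_i\ge-\frac14$, and $0<d_w\le\frac18$.

\begin{Lem}\label{lem:simulate}
For every $\Delta>0$ there is $\varepsilon_0=\varepsilon_0(k,\Delta)>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $\bar v\in[0,\frac34]^n$, and set
\[
\bar u_i=d_i+\kappa\sum_{j\text{ owned by }i}\bar v_j .
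\]
Suppose that $C_{ij}=\bar u_i+\bar v_j+\varepsilon E_{ij}$ on $H$, and $C_{ij}\ge\bar u_i+\bar v_j+\Delta$ outside $H$. Then the relaxed problem has $K\ge2^k$, and one pair enters and leaves the support at least $2^{k-2}$ times.
\end{Lem}

\begin{proof}
Fix $q\in\mathcal Q$ and take $f,\pi$ from Lemma \ref{lem:flow}. Let $\lambda=1/(1+\delta q)$, so that $\frac45<\lambda<1$ and $\lambda\delta q=1-\lambda$. We show that $\lambda$ is regular.

\emph{An approximate plan.} Define $\bar T$ to be zero outside $H$. For an arc column $w$, set
\[
\bar T_{w^-w}=\lambda\delta f_w,\qquad
\bar T_{w^+w}=\lambda\delta(\capa(w)-f_w),\qquad
\bar T_{ww}=1-\lambda\delta\capa(w)-\kappa\lambda\bar v_w .
\]
For a column $j$ owned by a node $z$, set $\bar T_{zj}=1-\kappa\lambda\bar v_j$. Each entry joining a column to its owner is at least $\frac18$. Every nonzero entry is at least $\delta/4$.

The column sums are $1-\kappa\lambda\bar v_j$, and the row of an arc $w$ sums to $1-\lambda\bar u_w$. The net outflow of $f$ at a node $z$ is $(1-\nu(z))q$. Hence the row of $z$ sums to
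\[
\nu(z)+(1-\lambda)(1-\nu(z))+\lambda\delta\sum_{w^+=z}\capa(w)-\kappa\lambda\sum_{j\text{ owned by }z}\bar v_j=1-\lambda\bar u_z .
\]
Let $F_q$ be the support of $\bar T$. The column of a free arc is joined to both endpoints, and every other arc column is joined to exactly one endpoint. Arc rows and node columns are leaves. By Lemma \ref{lem:flow}(b), $F_q$ is a spanning tree, and these trees are distinct for distinct $q$.

\emph{Potentials.} For a node $z$ put $\alpha_z=-\pi(z)$, and put $\beta_j=\pi(z)$ for each column that it owns. For an arc $w$ put
\[
\beta_w=\min\{\cost(w)+\pi(w^-),\ \pi(w^+)\},\qquad \alpha_w=-\beta_w .
\]
By Lemma \ref{lem:flow}(a), $\alpha_i+\beta_j\le E_{ij}$ on $H$, with equality exactly on $F_q$. Add a constant to $\alpha$ and subtract it from $\beta$ so that $\sum_i\alpha_i=\kappa\sum_j\beta_j$. Let $u=\bar u+\varepsilon\alpha$ and $v=\bar v+\varepsilon\beta$. For small $\varepsilon$ we have $u_i+v_j\le C_{ij}$ for all pairs, with equality exactly on $F_q$.

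\emph{The exact plan.} Since $F_q$ is a spanning tree and the totals agree, there is a unique matrix $Z$ supported in $F_q$ with row sums $-\lambda\alpha$ and column sums $-\kappa\lambda\beta$. For small $\varepsilon$, the plan $T=\bar T+\varepsilon Z$ is positive on $F_q$, and $(T,u,v)$ satisfies \eqref{eq:kkt}. Any optimal plan has the same marginals and is supported in the same tree, so it equals $T$. Thus $\lambda$ is regular.

The quantities $\alpha,\beta,Z$ do not depend on $\bar v$, and $\mathcal Q$ is finite. One $\varepsilon_0$ therefore works throughout. Lemma \ref{lem:regular} gives $K\ge2^k$. Finally, $\lambda$ is monotone in $q$. By Lemma \ref{lem:flow}(c), the pair $(w^-,w)$ of a crossed arc $w$ of level $1$ enters and leaves the support at least $2^{k-2}$ times.
\end{proof}

It remains to realize such costs by points.

\begin{Lem}\label{lem:plane}
There are $x_1,\dots,x_n\in\R^2$ and $\Delta_0,\eta_0>0$ with the following property. For any numbers $(A_{ij})_{(i,j)\in H}$ with $|A_{ij}|\le\eta_0$, there are $y_j\in\R^2$ and $r_j\in[-\frac18,\frac18]$ such that
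\[
\|x_i-y_j\|^2=r_j+A_{ij}\ \text{ on }H,\qquad \|x_i-y_j\|^2\ge r_j+\Delta_0\ \text{ outside }H.
\]
\end{Lem}

\begin{proof}
Let $e_l=(1,0)$ for even $l$ and $e_l=(0,1)$ for odd $l$. Place $s_l$ at $2^le_l$ and $t_l$ at $-2^le_l$. Fix $1<\omega_1<\dots<\omega_k<2$.

\emph{A disk for each arc.} The base arc receives the closed unit disk. The four arcs of level $l$ have endpoints $\sigma2^{l-1}e_{l-1}$ and $\tau2^le_l$, one arc for each pair of signs $(\sigma,\tau)$. In the coordinates $X=\sigma\langle x,e_{l-1}\rangle$ and $Y=\tau\langle x,e_l\rangle$, give this arc the disk
\[
Q_{l,\sigma,\tau}(x):=X^2+Y^2-2^{l-1}(1+2\omega_l)X-2^{l-1}(2+\omega_l)Y+2^{2l-1}\omega_l\le0 .
\]
This disk meets the two axes exactly in the segments
\begin{equation}\label{eq:segments}
\{Y=0,\ 2^{l-1}\le X\le2^l\omega_l\},\qquad \{X=0,\ 2^{l-1}\omega_l\le Y\le2^l\}.
\end{equation}
The distances of consecutive nodes on a half-axis differ by a factor of four. Hence every disk, including the unit disk, contains only two nodes. They are the endpoints of its arc, and they lie on its boundary.

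\emph{The arc rows.} We place the row of each arc on the boundary of its own disk and outside all other disks. For the base arc, the point $(0,1)$ works by \eqref{eq:segments}.

For the arc $(l,\sigma,\tau)$, consider the boundary point $x^*=\sigma2^l\omega_le_{l-1}$. Its norm lies in $(2^l,2^{l+1})$. On the axis through $x^*$, the unit disk and the disks of lower levels reach at most distance $2^{l-1}$ from the origin. The disks of level $l+1$ start at distance $2^l\omega_{l+1}>2^l\omega_l$, and those of higher levels start at distance at least $2^{l+1}$. Thus $x^*$ lies only in the disks $(l,\sigma,\tau)$ and $(l,\sigma,-\tau)$.

The circle $(l,\sigma,\tau)$ crosses the axis at $x^*$. Move $x^*$ slightly along this circle to a point with $Y>0$. There,
\[
Q_{l,\sigma,-\tau}=2^l(2+\omega_l)Y>0,
\]
so the new point lies in no other disk.

\emph{The columns.} Place each arc column at the center of its disk. Place each node column close enough to its owner that the owner is its unique nearest row. The nearest rows of every column are now exactly its neighbors in $H$. Scale the picture so that all squared nearest distances are below $\frac18$. This proves the claim for $A=0$, with a positive gap outside $H$.

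The three neighbors $x,x',x''$ of an arc column are distinct points on a circle, so they are not collinear. Therefore
\[
y\mapsto\bigl(\|x-y\|^2-\|x''-y\|^2,\ \|x'-y\|^2-\|x''-y\|^2\bigr)
\]
is an affine bijection of the plane. We can thus move the column so that its three squared distances equal $r_j+A_{ij}$ for a common $r_j$. A node column has one neighbor, so we leave it in place and only adjust $r_j$. All these quantities depend continuously on $A$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For (SR), take $\bar v=0$, so that $\bar u=d$, and let $\varepsilon=\varepsilon_0(k,1)$. Apply Lemma \ref{lem:plane} with $A_{ij}=\eta(d_i+\varepsilon E_{ij})$ for a small $\eta>0$. The matrix with entries $(\|x_i-y_j\|^2-r_j)/\eta$ equals $d_i+\varepsilon E_{ij}$ on $H$. Outside $H$ it is at least $\Delta_0/\eta\ge d_i+1$. Lemma \ref{lem:simulate} applies to this matrix. Restoring the factor $\eta$ and the column constants only rescales $\lambda$.

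For (FR), apply Lemma \ref{lem:plane} with $A=\varepsilon E$ for a small $\varepsilon\le\varepsilon_0(k,\Delta_0)$. Put $\bar v_j=r_j+\frac12\in[\frac38,\frac58]$, and define $\bar u$ as in Lemma \ref{lem:simulate}. Since $t_k$ owns two columns, $\bar u_{t_k}\ge-\frac54+\frac34=-\frac12$. Every other row has $\bar u_i\ge-\frac14$. We may therefore define
\[
\tilde x_i=\Bigl(x_i,\sqrt{\bar u_i+\tfrac12}\Bigr)\in\R^3,\qquad \tilde y_j=(y_j,0)\in\R^3 .
\]
Their squared distances equal $\bar u_i+\bar v_j+\varepsilon E_{ij}$ on $H$ and are at least $\bar u_i+\bar v_j+\Delta_0$ elsewhere. Lemma \ref{lem:simulate} applies again.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\begin{proof}
By Lemma \ref{lem:piece}, the parameters with a given tight graph form an interval contained in a piece. It suffices to count tight graphs.

Let $G,G'$ be tight graphs, and let $(u,v)$ be potentials for $G$. Choose maximal forests $F\subseteq G$ and $F'\subseteq G'$. Suppose that every vertex has the same degree in $F$ as in $F'$. Then
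\[
\sum_{F}C_{ij}=\sum_F(u_i+v_j)=\sum_{F'}(u_i+v_j)\le\sum_{F'}C_{ij}.
\]
The reverse inequality holds by symmetry. Equality forces $F'\subseteq G$ and $F\subseteq G'$, so $G$ and $G'$ have the same components. For a pair within one component, both sets of potentials give the same value of $u_i+v_j$, namely the alternating sum of costs along the path in $F$. Hence $G=G'$.

With $N=m+n$, a degree sequence of a forest consists of $N$ nonnegative integers with sum at most $2N$. There are at most $\binom{3N}{N}\le8^N$ of them.
\end{proof}

\section{Proof of Theorem \ref{thm:smooth}}

For a pair $e=(i,j)$, let $C^e$ be the matrix $C$ with entry $e$ replaced by $1$. Let $\theta_e(\lambda)$ be the least value of $u_i+v_j$ among the potentials for $C^e$ at $\lambda$. For the relaxed problems there is only one value, and for (QR) we check in Section F that the minimum exists. The function $\theta_e$ is independent of $C_e$. The next lemma applies to all three problems.

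\begin{Lem}\label{lem:cross}
Let $C$ be $\phi$-smooth and let $\mathcal J$ be an open interval. Suppose that, for every realization of $C$, each $\theta_e$ is continuous on $\mathcal J$, consists of finitely many parts affine in $1/\lambda$, and has total variation at most $V$. Then the expected number of pieces needed to cover $\mathcal J$ is at most $1+\phi mnV$.
\end{Lem}

\begin{proof}
Suppose that $\theta_e(\lambda)<C_e$. Potentials attaining $\theta_e(\lambda)$ have $u_i+v_j<C_e\le1$. Together with an optimal plan for $C^e$, they satisfy the optimality conditions for $C$, with strict inequality at $e$. So no optimal plan for $C$ uses $e$.

Conversely, suppose that some optimal plan for $C$ does not use $e$. That plan and its potentials remain valid for $C^e$, so $\theta_e(\lambda)\le C_e$. Thus every optimal plan uses $e$ when $\theta_e(\lambda)>C_e$.

Call $\lambda\in\mathcal J$ an \emph{event} if $\theta_e(\lambda)=C_e$ for some $e$. By continuity, all optimal plans on an interval without events have the same support. By Lemma \ref{lem:piece}(ii), the number of pieces needed is at most one more than the number of events.

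Fix $e$ and condition on all other costs. With probability one, $C_e$ differs from the values of $\theta_e$ at its breakpoints and on its constant parts. Each remaining part is strictly monotone. It meets $C_e$ at most once, with probability at most $\phi$ times its variation. Summing over the parts and over $e$ proves the lemma.
\end{proof}

\begin{Lem}\label{lem:bounded}
If all costs lie in $[0,1]$, then $|u_i|\le1$ in both relaxed problems, and also $|v_j|\le1$ in {\rm(FR)}.
\end{Lem}

\begin{proof}
Comparing total masses in \eqref{eq:kkt} gives $\sum_iu_i=\kappa\sum_jv_j$.

In (SR), a row $i$ of least potential has $u_i\le0$, so it sends mass to some column $j$. Every row $i'$ then satisfies $u_{i'}-u_i\le C_{i'j}-C_{ij}\le1$. Since the potentials sum to zero, they lie in $[-1,1]$.

In (FR), a row that sends mass has $u_i=C_{ij}-v_j$ for some $j$, and any other row has $u_i=a_i/\lambda>0$. If some $u_i>1$, then all $v_j$ are negative, and hence all $u_i$ are positive. This contradicts the equality of the sums. So $u_i\le1$ for all $i$, and by symmetry $v_j\le1$ for all $j$. The two formulas for $u_i$ now give $u_i\ge-1$, and likewise $v_j\ge-1$.
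\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We bound the variation of the potentials for an arbitrary cost matrix with entries in $[0,1]$, and apply the bound to $C^e$. The potentials are unique and bounded, and the conditions \eqref{eq:kkt} are preserved under limits. Hence the potentials are continuous in $\lambda$.

Consider one of the finitely many intervals on which the tight graph is constant. Take a component with row set $I$ and column set $J$. The tight equations determine its potentials up to adding a number $\xi(\lambda)$ on $I$ and subtracting it on $J$. No mass leaves the component, so
\begin{equation}\label{eq:balance}
\sum_{i\in I}u_i-\kappa\sum_{j\in J}v_j=\frac{a(I)-b(J)}{\lambda},
\end{equation}
where $a(I)=\sum_{i\in I}a_i$ and $b(J)=\sum_{j\in J}b_j$. We have $|I|+\kappa|J|\ge1$, since in (SR) every column has a tight pair. It follows that
\[
\xi(\lambda)=\text{constant}+\frac{\mu_{I,J}}\lambda,\qquad \mu_{I,J}=\frac{a(I)-b(J)}{|I|+\kappa|J|}.
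\]
Moreover, \eqref{eq:balance} and Lemma \ref{lem:bounded} show that $|\mu_{I,J}|\le\lambda$ whenever this component occurs.

Let $\mathcal R$ be the set of integers $r$ such that $(2^{r-1},2^r]$ contains $|\mu_{I,J}|$ for some $I\subseteq[m]$ and $J\subseteq[n]$ with $|I|+\kappa|J|\ge1$. This set does not depend on the costs. Away from the breakpoints, the derivative of each potential is at most
\[
\sum_{r\in\mathcal R:\ 2^{r-1}<\lambda}\frac{2^r}{\lambda^2}
\]
in absolute value. Since $\int_{2^{r-1}}^\infty2^r\lambda^{-2}\,d\lambda=2$, each potential has total variation at most $2|\mathcal R|$. Lemma \ref{lem:cross} now gives
\[
\mathbb E[K]\le1+4\phi mn|\mathcal R| .
\]

Put $N=m+n$. If the weights are multiples of $1/D$, every nonzero $|\mu_{I,J}|$ lies in $[1/(DN),1]$. Hence $|\mathcal R|\le1+\log_2(DN)$.

For arbitrary weights we use a counting argument of Goemans, reported in \cite{Rad98}. Suppose that the nonzero numbers $|a(I)-b(J)|$ meet $L$ dyadic intervals. Choose $t\ge L/2$ of them, each more than twice the next. Their $2^t$ subset sums are distinct. Each sum is a combination of the $N$ weights with integer coefficients in $[-t,t]$. Thus $2^t\le(2t+1)^N$, and $L=O(N\log N)$. Division by the integers in $[N]$ spreads a dyadic interval over $O(\log N)$ dyadic intervals. Therefore $|\mathcal R|=O(N\log^2N)$.
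\end{proof}

\section{Proof of Theorem \ref{thm:qlower}}

\begin{proof}
Take $a=b=\one$, and write $\gamma=1/\lambda$ and $X=\gamma T$. By \eqref{eq:kktq}, it suffices to find $u$ such that the matrix
\[
X_{zz'}=(u_z+u_{z'}-C_{zz'})_+
\]
is symmetric and has all row sums equal to $\gamma$. We first work only with the pairs listed in \eqref{eq:qcost} and their transposes, and deal with the other pairs at the end.

\emph{Pendants.} For a pendant $w$ of $z$, set $u_w=(\gamma-u_z)/3$. If $\gamma>2|u_z|$, then
\[
X_{zw}=\frac{\gamma+2u_z}3>0,\qquad X_{ww}=\frac{2(\gamma-u_z)}3>0,
\]
and row $w$ sums to $\gamma$. The three pendants contribute $\gamma+2u_z$ to row $z$. The condition at a core index $z\ne h_k$ is therefore
\begin{equation}\label{eq:core}
2u_z+\sum_{\text{core }z'\ne z}X_{zz'}=0,
\end{equation}
which does not involve $\gamma$.

\emph{Doubling.} A \emph{state of level $l$} assigns potentials to $h_0,\dots,h_l,g_1,\dots,g_l$ so that \eqref{eq:core} holds at all these indices except $h_l$. At $h_l$ we require a positive \emph{residual}
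\[
\rho=-2u_{h_l}-X_{h_lg_l}-X_{h_lh_{l-1}},
\]
where the last two terms are absent for $l=0$. We construct a list of $2^l$ states along which $\rho$ strictly increases and $u_{h_l}$ strictly decreases. At level $0$, take $u_{h_0}=-1$ and $\rho=2$.

Consider a state of level $l-1$ with residual $\rho$ and $u_{h_{l-1}}=p$. Put $s=\rho-p$ and $L=L_l$. The quantity $s$ increases along the list. We extend the state in two ways.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & extension A & extension B\\
\midrule
$u_{h_l}$ & $-3L+s$ & $-6L-3s-\rho$\\
$u_{g_l}$ & $-2L-s/3$ & $-L+s$\\
\midrule
$u_{h_l}+p-C_{h_lh_{l-1}}$ & $\rho$ & $-3L-4s$\\
$u_{g_l}+p-C_{g_lh_{l-1}}$ & $-L-s/3+p$ & $\rho$\\
$u_{h_l}+u_{g_l}-C_{h_lg_l}$ & $4L+2s/3$ & $2L-2s-\rho$\\
new residual & $2L-8s/3-\rho$ & $10L+8s+3\rho$\\
\bottomrule
\end{tabular}
\end{center}
Choose $L$ so large that, for all states in the list, every entry containing $L$ has the sign of its coefficient of $L$. In each extension, exactly one of the two new edges at $h_{l-1}$ carries $\rho$, and the other has strict slack. Thus \eqref{eq:core} now holds at $h_{l-1}$. The table shows that it also holds at $g_l$, and that the new residual is positive.

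List the A extensions in reverse order, followed by the B extensions in the original order. Within each half, the residual increases and $u_{h_l}$ decreases. For large $L$, the same is true between the two halves. This completes the induction. For $k\ge2$, the choices made at level $1$ follow the pattern ABBA, repeated $2^{k-2}$ times along the final list.

\emph{The parameters.} Take a state of level $k$ with residual $\rho$, and set $\gamma=B-\rho$. Choose $B$ so large that, in all $2^k$ states, $X_{h_kh_k}=2u_{h_k}+B>0$ and $\gamma>2|u_z|$ for every core index $z$. Row $h_k$ then sums to $B-\rho=\gamma$, as do all other rows.

Let $W$ exceed every sum of two potentials that occurs in these $2^k$ solutions. If all unlisted costs are at least $W$, each state gives an optimal plan with strict slack outside its support. The support is connected as a graph on the index set and contains a loop, so it is also connected as a bipartite graph. We have found $2^k$ regular parameters with different supports. Lemma \ref{lem:regular} gives $K\ge2^k$. Since $\lambda$ increases along the list, the pair $(g_1,h_0)$ enters and leaves the support at least $2^{k-2}$ times.

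\emph{The points.} Number the indices by $[n]$, and put $x_i=(i,i^2,\dots,i^{14})$. In column $j$, the costs are prescribed on a set $N_j$ of at most seven rows. Let $R_j$ be a polynomial of degree at most six that interpolates these costs. Define
\[
P_j(t)=R_j(t)+M\prod_{i\in N_j}(t-i)^2=\sum_{r=0}^{14}p_{jr}t^r,
\]
with $M$ so large that $P_j(i)\ge W$ for all $i\in[n]\setminus N_j$. For $y_j=-\frac12(p_{j1},\dots,p_{j,14})$ we have
\[
\|x_i-y_j\|^2=P_j(i)+\|x_i\|^2+\bigl(\|y_j\|^2-p_{j0}\bigr).
\]
The matrix $(P_j(i))$ is of the required form, and row and column constants do not affect (QR).
\end{proof}

\section{Proof of Theorem \ref{thm:qsmooth}}

\begin{proof}
Again take $a=b=\one$, $\gamma=1/\lambda$ and $X=\gamma T$. Let $\tilde C$ be obtained from $C$ by subtracting the row and column means and adding back the overall mean. Its entries lie in $[-2,2]$. For $\gamma\ge2n$, the matrix with entries $1/n-\lambda\tilde C_{ij}$ is feasible and satisfies \eqref{eq:kktq}. These parameters therefore form one piece.

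For $0<\gamma<2n$ we verify the assumptions of Lemma \ref{lem:cross}. Fix $e=(i,j)$. From now on $C$, $T$ and $X$ refer to the modified matrix $C^e$, whose entries also lie in $[0,1]$.

\emph{Continuity.} The optimal plan is unique and the feasible set is compact, so $T$ is continuous in $\gamma$. By \eqref{eq:kktq}, the potentials are the solutions of
\begin{equation}\label{eq:diff}
u_{i'}+v_{j'}\le(C+X)_{i'j'}\quad\text{for all }(i',j'),\qquad\text{with equality on the support of }T.
\end{equation}
On this set, $u_i+v_j$ is bounded below. To see this, choose $(i,j')$ and $(i',j)$ in the support and write
\[
u_i+v_j=(u_i+v_{j'})+(u_{i'}+v_j)-(u_{i'}+v_{j'}).
\]
Given the inequalities in \eqref{eq:diff}, the equalities are equivalent to the single constraint
\[
\langle u,\one\rangle+\langle v,\one\rangle\ge\langle C+X,T\rangle .
\]
Thus $\theta_e$ is the value of a feasible, bounded linear program with a fixed constraint matrix and a continuous right-hand side. The minimum is attained and is continuous in $\gamma$.

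\emph{Slope.} By Lemma \ref{lem:piece}, the parameters split into finitely many intervals with constant support $S$. On each of them $T$ is affine in $\lambda$, so $X$ is affine in $\gamma$. Let $\dot X$ be its slope on a nondegenerate interval.

The matrix $\dot X$ vanishes outside $S$ and has unit row and column sums. Subtracting the conditions \eqref{eq:diff} at two parameters shows that $\dot X_{i'j'}=\alpha_{i'}+\beta_{j'}$ on $S$ for some vectors $\alpha,\beta$. Since $T-\dot X$ is supported in $S$ and has zero marginals, $\langle\dot X,T-\dot X\rangle=0$. Hence $\|\dot X\|\le\|T\|$.

Comparing $T$ with the plan whose entries all equal $1/n$ gives $\frac\gamma2\|T\|^2\le n+\frac\gamma2$. For $\gamma<2n$ we conclude that
\[
\|\dot X\|^2\le1+\frac{2n}\gamma\le\frac{4n}\gamma .
\]

In the variables $u$ and $-v$, \eqref{eq:diff} is a system of difference constraints. On an interval with constant support, $-\theta_e$ is therefore a shortest-path distance in a fixed directed graph on $2n$ vertices, with arc lengths $\pm(C+X)_{i'j'}$. It is the minimum of finitely many affine functions of $\gamma$, one for each simple path. Such a path uses fewer than $2n$ distinct pairs, so its slope is at most $\sqrt{2n}\,\|\dot X\|$ in absolute value. The total variation of $\theta_e$ on $0<\gamma<2n$ is at most
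\[
\int_0^{2n}\sqrt{2n}\,\sqrt{4n/\gamma}\;d\gamma=8n^{3/2}.
\]
By Lemma \ref{lem:cross}, this range needs at most $1+8\phi n^{7/2}$ pieces in expectation. Adding the piece $\gamma\ge2n$ proves the theorem.
\end{proof}

\end{document}
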